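# Confirmation Rates of Overloaded Blockchain Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain system is stable if its peers repeatedly catch up on all mined blocks. Stability implies consensus in the model of Gopalan, Sankararaman, Walid and Vishwanath, where $N$ honest peers of unit bandwidth gossip blocks oldest first. We ask whether the fastest system in this model is a stable one, assuming the longest-chain rule and equal Poisson mining rates.

For large $N$ it is not. Optimizing over the network and the block arrival rate, the best rate at which blocks are confirmed is $\Theta(1/\log N)$ among stable systems and $\Theta(1/\log\log N)$ among all systems. More generally, we prove an upper bound for every network and arrival rate. Specially constructed networks attain it up to a constant at arrival rates from $N^{6/7}$ to order $N/\sqrt{\log N\log\log N}$. Their block trees are one-ended, although no network is stable above rate $2$.

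## 1 Introduction

In a blockchain such as Bitcoin [11], peers create blocks, attach each to the longest chain they know, and pass blocks to their neighbors. A block is confirmed if all but finitely many later blocks descend from it. The output of the system is its chain of confirmed blocks, and a basic measure of performance is how quickly the peers come to agree on that chain.

Gopalan, Sankararaman, Walid and Vishwanath [6] introduced a model in which these dynamics compete for bandwidth. They call a system stable if all peers hold the same blocks infinitely often. They prove that a stable system has a one-ended block tree, and hence confirms infinitely many blocks. They also prove that stability limits the total arrival rate to $N/(N-1)$ on every network of $N$ peers. Their simulations look for the arrival rate, inside the stability region, at which the chain grows fastest.

Stability asks for more than consensus does, since it requires the peers to keep up with orphaned blocks too. This suggests the following question.

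> *How fast can $N$ peers confirm blocks, and is the fastest system a stable one?*

Overload looks unpromising. Blocks are forwarded oldest first, so each new block seems bound to wait behind a growing backlog. We show that the backlog can instead be used to make links one-way. A small group of peers can then broadcast its chain to everyone while hearing almost nothing recent in return.

### 1.1 Contributions of this Paper

All results concern the tree policy of [6], with honest peers that each mine at Poisson rate $a=\lambda/N$. Write
$$R(N,a)=\frac{1}{\log(1+1/a)}\,\min\Big\{1,\frac1{a\log N}\Big\}.$$

**A Bound for Every Network** – No system confirms blocks faster than $52\,R(N,a)$ (Theorem 1). The first factor of $R$ comes from a familiar bound on chain growth. The second reflects the fact that each relay puts its own blocks in front of those it forwards.

**Matching Networks** – For large $N$ and $N^{-1/7}\le a\le 1/(2000\sqrt{\log N\log\log N})$, some network confirms blocks at a rate of order $R(N,a)$ (Theorem 2). The optimum over all networks and rates is therefore $\Theta(1/\log\log N)$, against $\Theta(1/\log N)$ for stable systems (Corollary 1).

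**Consequences for Consensus** – If blocks are confirmed at rate $\theta>0$, then for large $t$ the confirmed blocks mined in $[t,2t]$ come from at most $1+4e^{2/\theta}/\theta$ peers (Proposition 2). The largest arrival rate at which some network is one-ended is $N^{1-o(1)}$ (Theorem 2 and Proposition 3).

### 1.2 Organization of this Paper

Section 2 recalls the model and defines the confirmation rate. Section 3 gives the upper bound, Section 4 the construction, and Section 5 their consequences. Section 6 reviews earlier work and Section 7 concludes. All proofs appear in the appendices.

## 2 System Model

### 2.1 Stochastic Network Model

We use the model of [6] with Poisson arrivals. Logarithms are natural unless a base is shown.

**Peer-to-Peer Network** – The peers are the $N\ge2$ vertices of a connected simple graph $H$, and $d(p)$ is the degree of $p$. Initially each peer holds only the genesis block.

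**Block Arrivals** – Each peer mines at the points of a Poisson process of rate $a=\lambda/N$. The *height* of a block is its distance from genesis. The *tip* of a peer is the highest block it holds, with ties going to the oldest. A new block has its miner's tip as parent. The path from a peer's tip to genesis is that peer's *distinguished path*. The tree of all blocks is $G(\infty)$. Each block has at most $N$ children, since a peer's tip rises whenever it mines.

**Communication** – Peer $p$ contacts each neighbor $q$ at Poisson rate $1/d(p)$. It then sends the oldest block that it holds and $q$ lacks, if there is one. All the Poisson processes are independent. For sets of peers $U,W$, define the capacity and the inflow by
$$c(U,W)=\sum_{p\in U}\frac{|\{q\in W:q\sim p\}|}{d(p)},\qquad \iota(q)=\sum_{p\sim q}\frac1{d(p)}.$$
The inflows sum to $N$. So some peer has $\iota\le1$, and more than $N/2$ peers have $\iota\le2$.

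### 2.2 Stability and Confirmation Rate

A set of peers is *consistent* at time $t$ if its members hold the same blocks. The system is *stable* if, almost surely, the set of all peers is consistent at arbitrarily large times. A block is *confirmed* if all but finitely many blocks descend from it.

**Definition 1.** A block is *settled by time $t$* if it lies on the distinguished path of every peer at every time from $t$ on. Let $F(t)$ be the greatest height of such a block. The *confirmation rate* is $\theta=\liminf_{t\to\infty}F(t)/t$.

The heights of all tips tend to infinity, so a block is confirmed exactly when it is eventually settled. If $\theta>0$, then $G(\infty)$ has exactly one infinite path from genesis, that is, it is *one-ended*. When all peers are consistent, their common tip is settled (see [6, proof of Theorem 1], or Step 1 of Appendix C.7). Thus $\theta$ extends the growth rate of the distinguished path in [6] to systems that may be unstable.

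### 2.3 Preliminaries on Fronts

The *route* of a block to a peer $q$ is the sequence of peers through which it passed from its miner to $q$.

**Lemma 1.** *When $p$ sends a block $b$ to $q$, the peer $q$ already holds every block older than $b$ that $p$ holds. Hence a peer that holds $b$ also holds every older block mined by a peer on the route of $b$ to it.*

See Appendix A for the proof.

The *front* $X_{s,q}(t)$ is the mining time of the oldest block mined by $s$ that $q$ lacks at time $t$, or $t$ if there is none. It is nondecreasing, and $X_{q,q}(t)=t$. For a set of peers $A$, an *$A$-block* is a block mined in $A$, and $X^A_q=\min_{s\in A}X_{s,q}$. We write $Y_q$ for $X_q^A$ when $A$ contains every peer. A function $X$ has *speed at least $v$* if $\liminf X(t)/t\ge v$.

All statements about $t\to\infty$ hold almost surely, with $H$ and $a$ fixed. By the strong law, each driving Poisson process stays within $o(t)$ of its mean, uniformly on $[0,t]$. By Lemma 1, the blocks of any one miner arrive in order. So $q$ holds $aX_{s,q}(t)+o(t)$ blocks of $s$, and
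$$a\sum_{s\ne q}X_{s,q}(t)\le\iota(q)\,t+o(t).\tag{1}$$

## 3 Limits on Every Network

Put $\gamma=2/\log(1+1/a)$.

**Theorem 1.** *For every connected network and every $a>0$, almost surely*
$$\limsup_{t\to\infty}\frac{F(t)}t\le\gamma\min\Big\{1,\frac{26}{a\log N}\Big\}\le52\,R(N,a).$$

The theorem combines a bound on how fast chains grow with a bound on how fast blocks spread.

**Lemma 2.** *Every block mined by time $t$ has height at most $\gamma t+o(t)$.*

**Proposition 1.** *For every peer $s$,*
$$\limsup_{t\to\infty}\ \min_q\frac{X_{s,q}(t)}t\le\frac{26}{a\log N}.$$

All three statements are proved in Appendix B.

The idea behind Proposition 1 is as follows. A peer $q$ of bounded inflow can follow only $O(M)$ miners at a speed of order $v$, where $M=1/(av)$. By Lemma 1, these miners must relay one another's blocks to $q$, so every cut among them has substantial capacity. We deduce that a random walk from $s$ reaches $q$ through these miners with probability $e^{-O(M)}$. That can be true of only $e^{O(M)}$ peers $q$.

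## 4 Consensus Without Stability

**Theorem 2.** *There is an $N_0$ with the following property. If $N\ge N_0$ and*
$$N^{-1/7}\le a\le\frac1{2000\sqrt{\log N\log\log N}},$$
*then on some connected network of $N$ peers, almost surely $\theta\ge10^{-7}R(N,a)$. In particular, $G(\infty)$ is one-ended.*

The proof occupies Appendix C. Here we describe the network and state the main steps.

Consider neighbors $p$ and $q$, where $q$ stays further ahead in the backlog than $p$. The link from $q$ to $p$ is then always occupied by old blocks. The link from $p$ to $q$ has no backlog to carry, so it is free for new blocks. We arrange that the peers clear the backlog faster the further they are from a small core. New blocks then travel outward only.

### 4.1 The Network

Let $k=\lfloor1/(500\,a\log(1/a))\rfloor$. Choose integers $L,J$ with $N/40\le4^L<N/10$ and $N/80<2^J\le N/40$. We have $k\le N^{1/7}$. As $N\to\infty$, also $k\to\infty$ and $ka\to0$, uniformly in $a$. Each peer in the first three parts below has a prescribed degree, which is completed by links to the fourth part.

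**Core** – The set $K$ consists of $k$ peers that form a binary tree of depth at most $\log_2k$. Their prescribed degree is $8$.

**Relay Tree** – The set $T$ is a complete $4$-ary tree of depth $L$. Its root $p_*$ is joined to the root of $K$ and has prescribed degree $\lfloor1/(2ka)\rfloor$. Its other peers have prescribed degree $400$.

**Supply Layers** – For $2\le j\le J$, the layer $V_j$ consists of $\max\{1,4^{L+1-j}\}$ groups of $2^j$ peers. Their prescribed degree is $d_j=10\cdot2^j+1$. Let $V=\bigcup_jV_j$. There are three kinds of links.

1. For $j<J$, join each group of $V_j$ completely to one group of $V_{j+1}$, using each group of $V_{j+1}$ at most four times.
2. List $V$ layer by layer, and join each of its peers to one leaf of $T$, taking the leaves in cyclic order.
3. For $1\le i\le L$, join the peers of $T$ that are $i$ levels above the leaves to distinct peers of $V_{i+2}$, one each.

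**Clique** – The remaining peers form a clique $Q$, listed cyclically. Treat each of the classes $K$, $\{p_*\}$, $T\setminus\{p_*\}$, $V_2,\dots,V_J$ separately. The peers of a class take successive runs of the list as neighbors, each until it has its prescribed degree.

Order the parts as follows: $K$, the levels of $T$ from root to leaves, $V_2,\dots,V_J$, and $Q$. Every link outside $K$ and $Q$ joins two different parts. Its direction from the earlier part to the later one is *forward*, and the other direction is *backward*. A peer is *low* if it lies in $K$, in $T$, or in a layer with $2^j\le a^{-2}$. Otherwise it is *high*.

For $p\in V_J\cup Q$, put $r(p)=1/10$. For any other $p\notin K$, let $r(p)$ be the capacity into $p$ from its forward neighbors outside $Q$.

For a low peer $p\notin K$, let $A(p)$ consist of $K$, $p$, and all peers with a forward path to $p$. Let $\beta(p)$ be the total capacity of the backward links into $p$. We treat the core as one unit: for $p\in K$, put $A(p)=K$ and $\beta(p)=c(K^c,K)$, and count every outside neighbor of $K$ as a forward neighbor of $p$.

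**Lemma 3.** *For large $N$ the network is well defined and has the following properties.*

- *(a) Every peer has at least half of its neighbors in $Q$. Every peer of $V\cup Q$ has a neighbor in $T$ and inflow at most $2$. High peers have degree greater than $10/a^2$.*
- *(b) The function $r$ is at most $1/10$ and is nondecreasing along forward links. Also $c(Q,\{p\})\ge1/10$ for $p\in V_J$.*
- *(c) If $p$ is low and $q$ is a forward neighbor of $p$, then $\beta(p)/(1-|A(p)|/N)<r(q)$.*
- *(d) $ka+c(K^c,K)\le1/(96\log k)$.*

### 4.2 The Dynamics

The core is lightly loaded, and it behaves like a small stable system. The next lemma holds in any network.

**Lemma 4.** *Let $K$ be a set of $k\ge2$ peers of degree at most $8$ that spans a binary tree of depth at most $\log_2k$. Suppose $ka+c(K^c,K)\le1/(96\log k)$. Then $K$ is consistent at some time in $[t-o(t),t]$, and by time $t$ it has mined a block of height at least $kat/2-o(t)$.*

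The clique collects the backlog, and the layers pass it down to the relay tree.

**Lemma 5.** *For each $p\notin K$, the front $Y_p$ has speed at least $r(p)/\lambda$.*

By Lemma 3(c), a low peer cannot keep pace with its forward neighbors. This makes its links one-way.

**Lemma 6.** *For every low peer $p$ and all large $t$:*

- *(a) every block held by $p$ at time $t$ that is not an $A(p)$-block was mined before $t/\lambda$;*
- *(b) any block that $p$ receives at time $t$ over a backward link was mined before $t/\lambda$;*
- *(c) any block that $p$ sends at time $t$ over a forward link is an $A(p)$-block.*

The one-way links have two effects. The core is heard everywhere, and the other peers cannot pool their mining power.

**Lemma 7.** *For every peer $q$, the front $X^K_q$ has speed at least $v_*=\min\{1,1/(800\,a\log N)\}$.*

**Lemma 8.** *Any directed path in $G(\infty)$ whose blocks were all mined outside $K$ by time $t$ has at most $at+o(t)$ blocks.*

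The core's chain therefore arrives at every peer at rate at least $kav_*/2$, while rival chains grow at rate at most $a$. In the range of Theorem 2, the first rate is at least twice the second.

## 5 Blockchain System Design Insights

The results of this section are proved in Appendix D.

### 5.1 The Cost of Stability

Let $\theta^*(N)$ be the supremum of the numbers $x$ such that $\theta\ge x$ almost surely for some connected $N$-peer network and some arrival rate. Define $\theta^*_{\rm st}(N)$ in the same way, using stable systems only.

**Corollary 1.** *As $N\to\infty$,*
$$\theta^*_{\rm st}(N)=\Theta\Big(\frac1{\log N}\Big),\qquad\theta^*(N)=\Theta\Big(\frac1{\log\log N}\Big).$$

Requiring stability thus lengthens the best time per confirmed block from order $\log\log N$ to order $\log N$. Even without that requirement, no growing sequence of networks keeps its confirmation rate away from zero.

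### 5.2 A Trade-Off Between Speed and Decentralization

The network of Section 4 is fast because a small core writes the ledger. Every fast system is concentrated in a similar way.

**Proposition 2.** *On any network, almost surely on the event $\theta>0$, the following holds for all large $t$. The confirmed blocks mined in $[t,2t]$ come from at most $1+4e^{2/\theta}/\theta$ peers.*

At a rate of order $1/\log\log N$, only $(\log N)^{O(1)}$ peers contribute to the ledger in each such interval, although all $N$ peers are honest and mine equally fast.

### 5.3 One-Endedness Under Overload

Theorem 2 gives one-ended systems with $\lambda$ of order $N/\sqrt{\log N\log\log N}$. The exponent of $N$ cannot be improved. Among systems whose fronts have limiting speeds, the logarithms cannot be improved either.

**Proposition 3.** *On any network the following hold almost surely.*

- *(a) If $a\ge5$, then $G(\infty)$ has more than $N/2$ ends.*
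- *(b) If $G(\infty)$ is one-ended and every ratio $X_{s,q}(t)/t$ converges, then $a^2\log(1+1/a)\le52/\log N$. Hence $a=O(1/\sqrt{\log N\log\log N})$.*

## 6 Related Work

**Oldest-First Gossip** – The model, the notions of confirmation and one-endedness for blockchains, and the bound $N/(N-1)$ on stable arrival rates come from [6]. Gopalan and Stolyar [7] determine the stability region of the symmetric complete network, and show that oldest-first gossip is not maximally stable in general. Our analysis of the clique borrows their use of the oldest missing block as a Lyapunov function for fluid limits. Neither paper treats consensus outside the stability region. Lemma 1 is a version of the known fact that in-order forwarding gives causal delivery; see [12].

**Growth of the Longest Chain** – Baryshnikov and Stolyar [1] and Bowden, Gazi, de Gier and Taylor [2] study front speeds on the complete graph when one contact transfers an entire position or chain. Those models have no backlog, and in [2] consensus recurs at every mining rate. Lemma 2 is the usual first-moment bound for the branching random walk associated with such systems. Sompolinsky and Zohar [14] bound chain growth from below by means of a well-connected subnetwork, as we do in Lemma 4. Here the difficulty is to shield that subnetwork from congestion while delivering its chain to everyone else.

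**Bandwidth and Topology** – Neu et al. [13] and Kiffer et al. [8] analyze longest-chain security against adversaries who exploit limited capacity. Mao and Venkatakrishnan [10] study how topology affects the shares of confirmed blocks won by honest miners, and Mao et al. [9] design topologies to reduce latency. We know of no earlier result that optimizes the confirmation rate over topologies when permanent overload is allowed.

**Ends of Ledgers** – Dey and Gopalan [3] and Feng, King and Duffy [5] prove one-endedness in models where delays are prescribed and do not grow with time. The authors of [3] remark that instability may produce several ends. Theorem 2 and Proposition 3 quantify how much overload one-endedness can survive. For general background on ends, see [4].

## 7 Concluding Remarks

We have found the order of the best confirmation rate under the tree policy with equal Poisson mining. For large $N$, only unstable systems attain it. The construction is extremal: its constants are poor, $N_0$ is very large, and we claim no security against adversaries.

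Two questions remain. We do not know whether the convergence hypothesis in Proposition 3(b) can be dropped, so one-endedness at a small constant per-peer rate has not been excluded. We also do not know whether overload can help on regular networks.

## References

[1] Y. Baryshnikov and A. Stolyar. A large-scale particle system with independent jumps and distributed synchronization. arXiv:2311.17052.

[2] R. Bowden, C. Gazi, J. de Gier and P. Taylor. A model for fast mining blockchains. arXiv:2610.41312.

[3] P. S. Dey and A. Gopalan. On an asymptotic criterion for blockchain design: the asynchronous composition model. arXiv:2202.05080.

[4] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[5] J. Feng, C. King and K. R. Duffy. Almost sure one-endedness of a random graph model of distributed ledgers. arXiv:2309.07774.

[6] A. Gopalan, A. Sankararaman, A. Walid and S. Vishwanath. Stability and scalability of blockchain systems. *Proc. ACM Meas. Anal. Comput. Syst.* 4(2), 2020. arXiv:2002.02567.

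[7] A. Gopalan and A. L. Stolyar. Data flow dissemination in a network. arXiv:2110.09648.

[8] L. Kiffer, J. Neu, S. Sridhar, A. Zohar and D. Tse. Nakamoto consensus under bounded processing capacity. *ACM CCS*, 2024. arXiv:2303.09113.

[9] Y. Mao, S. Deb, S. B. Venkatakrishnan, S. Kannan and K. Srinivasan. Perigee: efficient peer-to-peer network design for blockchains. arXiv:2006.14186.

[10] Y. Mao and S. B. Venkatakrishnan. Less is more: fairness in wide-area proof-of-work blockchain networks. arXiv:2204.02461.

[11] S. Nakamoto. Bitcoin: a peer-to-peer electronic cash system. 2008.

[12] B. Nédelec, P. Molli and A. Mostéfaoui. Breaking the scalability barrier of causal broadcast for large and dynamic systems. arXiv:1805.05201.

[13] J. Neu, S. Sridhar, L. Yang, D. Tse and M. Alizadeh. Longest chain consensus under bandwidth constraint. arXiv:2111.12332.

[14] Y. Sompolinsky and A. Zohar. Secure high-rate transaction processing in Bitcoin. *Financial Cryptography*, 2015.

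## Appendix A: Proof of Lemma 1

If $q$ lacked an older block held by $p$, then $p$ would not send $b$. The second statement follows by induction along the route, because a peer that forwards $b$ holds all of its own older blocks. ∎

## Appendix B: Proofs from Section 3

### B.1 Proof of Lemma 2

Let $h_p(t)$ be the height of the tip of $p$. Put $z=1+1/a$ and $Z=\sum_pz^{h_p}$. Mining contributes $a(z-1)Z=Z$ to the drift of $Z$. A contact made by $p$ raises $Z$ by at most $z^{h_p}$, and $p$ makes contacts at total rate $1$. So the drift is at most $2Z$.

Thus $e^{-2t}Z(t)$ is a nonnegative local supermartingale, and it is almost surely bounded. Hence $\max_ph_p(t)\le2t/\log z+O(1)$. ∎

### B.2 Proof of Proposition 1

We first turn bounds on cuts into a bound on a hitting probability.

**Lemma 9.** *Let $M\ge1$, let $S$ be a set of at most $5M$ peers, and let $q\in S$. Suppose that weights $w_p\in(0,1]$ satisfy $\sum_{p\in S}\log(1/w_p)\le9M$ and*
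$$c(U,S\setminus U)\ge\frac{w(U)}M\quad\text{for all }U\subseteq S\setminus\{q\},$$
*where $w(U)=\sum_{p\in U}w_p$. Then simple random walk on $H$, started anywhere in $S$, hits $q$ before leaving $S$ with probability at least $e^{-23M}$.*

*Proof.* Let $f(p)$ be this probability when the walk starts at $p$. List $S$ as $p_1,\dots,p_m=q$ in nondecreasing order of $f$. Put $U_j=\{p_1,\dots,p_j\}$ and $\Sigma_j=\sum_{p\in U_j}f(p)$.

For $j<m$, conditioning on the first step gives $\Sigma_j\ge c(U_j,S\setminus U_j)f(p_{j+1})$. Hence $\Sigma_{j+1}\le\Sigma_j(1+M/w(U_j))$, and
$$1\le\Sigma_m\le f(p_1)\prod_{j<m}\Big(1+\frac M{w(U_j)}\Big).$$

Let $w_{(1)}\le\dots\le w_{(m)}$ be the sorted weights. Then $w(U_j)\ge(j/2)\,w_{(\lceil j/2\rceil)}$, so the $j$th factor is at most $(1+2M/j)/w_{(\lceil j/2\rceil)}$. Each index $\lceil j/2\rceil$ occurs at most twice. The logarithm of the product is therefore at most
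$$M\int_0^5\log(1+2/x)\,dx+18M\le23M.\qquad∎$$

*Proof of Proposition 1.* Let $0<v\le1$. Suppose that along some sequence $t\to\infty$ we have $X_{s,q}(t)\ge vt$ for every $q$. Put $M=1/(av)$. It suffices to show that $N\le e^{26M}$.

Peer $s$ has sent at least $avt-o(t)$ distinct blocks in $t+o(t)$ contacts, so $M\ge1$. Pass to a subsequence along which all the ratios $X_{p,q}(t)/t$ converge. Fix $q$ with $\iota(q)\le2$, and put
$$y_p=\lim\min\{1,X_{p,q}(t)/(vt)\}.$$
Then $y_s=y_q=1$. By (1), at most $4M+1\le5M$ peers have $y_p>1/2$.

If $\sigma$ is uniform on $[1/2,1)$, the mean of $\sum_{p:\,y_p>\sigma}\log(1/(y_p-\sigma))$ is at most
$$5M\cdot2\int_0^{1/2}\log(1/x)\,dx=5M(1+\log2)<9M.$$
Fix a $\sigma$ for which this sum is at most $9M$. Put $S=\{p:y_p>\sigma\}$ and $w_p=y_p-\sigma$.

Let $U\subseteq S\setminus\{q\}$ and $\varepsilon>0$. For $p\in U$, consider the blocks mined by $p$ after time $(\sigma+\varepsilon)vt$ and before time $(y_p-\varepsilon)vt$. For large $t$ in the subsequence, all of them have reached $q$ by time $t$. By Lemma 1, each peer $p'$ on their routes has $X_{p',q}(t)\ge(\sigma+\varepsilon)vt$, so $p'\in S$.

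Each of these blocks has therefore used a contact from $U$ to $S\setminus U$. Counting contacts and letting $\varepsilon\to0$ gives $av\,w(U)\le c(U,S\setminus U)$. So Lemma 9 applies.

It follows that, with probability at least $e^{-23M}$, the peer $q$ is among the first $\lfloor5M\rfloor$ distinct peers visited by a walk from $s$. Sum this over the more than $N/2$ choices of $q$. We get $(N/2)e^{-23M}\le5M$, and so $N\le10Me^{23M}\le e^{26M}$. ∎

### B.3 Proof of Theorem 1

A block settled by time $t$ is held by every peer. If $s$ mined it, then its mining time is at most $\min_qX_{s,q}(t)$. By Proposition 1 this is at most $\min\{1,26/(a\log N)\}\,t+o(t)$. Lemma 2 now bounds its height. ∎

## Appendix C: Proofs from Section 4

### C.1 Proof of Lemma 3

We have $|V_2|=4^L$ and $|V_j|\le4^L$ for all $j$. Also $|V|\le2\cdot4^L+2^{J+1}\le4^{L+1}$. So each leaf has at most four neighbors in $V$: exactly one in $V_2$, and at most one in each other layer. The links of the third kind exist because $L+2\le J$ and $|V_{i+2}|\ge4^{L-i}$.

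Next, $|K|+|T|+|V|\le k+N/3+N/20$, so $|Q|\ge0.6N+1$. Every prescribed degree is at most $N/4+1$, so no run repeats a peer of $Q$. For large $N$ we have $400\le d(p_*)=O(\log N)$.

(a) The number of neighbors outside $Q$ is at most $3$ for a peer of $K$, at most $6$ for a peer of $T$, and at most $4\cdot2^j+2$ for a peer of $V_j$. In each case this is at most half the degree. A peer of $Q$ has at least $0.6N$ neighbors in $Q$.

The class $T\setminus\{p_*\}$ has at least $394\cdot4^L>N$ links to $Q$, so its runs cover $Q$. Each peer of $V$ is joined to a leaf by construction.

A class of $n$ peers of degree $d$ gives each peer of $Q$ at most $nd/|Q|+1$ links, of total capacity at most $n/|Q|+1/d$. So the inflow of a peer of $Q$ is at most
$$1+\tfrac23+\tfrac18+\tfrac2{400}+\tfrac1{20}<2.$$
A peer of $V_j$ has inflow at most $1/2$ from $Q$, $1/10$ from $V_{j+1}$, $4/10$ from $V_{j-1}$, and $2/400$ from $T$. The bound on high degrees follows from $d_j>10\cdot2^j$ and $a^{-2}\le N^{2/7}$.

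(b) The values of $r$ are as follows.

| Peer | $r$ |
|---|---|
| $i\ge1$ levels above the leaves | $1/100+1/d_{i+2}$, at most $1/100+1/81<1/41$ |
| leaf | between $1/41$ and $1/20$ |
| in $V_j$ with $j<J$ | $1/(10+2^{-j-1})$, at least $8/81$ |
| in $V_J\cup Q$ | $1/10$ |

These are nondecreasing in the order of the parts. The layer $V_{J-1}$ is a single group, so a peer of $V_J$ has at least $9\cdot2^J$ neighbors in $Q$. Their capacity into it is at least $9\cdot2^J/N>1/10$.

(c) For low $p\notin K$ we have $\beta(p)\le r(p)+2d(p)/N$. So the left side of (c) exceeds $r(p)$ by $O((d(p)+|A(p)|)/N)$.

If $p\in T$, then $|A(p)|\le k+L+1$, and the excess is $O(N^{-6/7})$. The table gives $r(q)-r(p)=\Omega(2^{-L})=\Omega(N^{-1/2})$.

If $p\in V_j$, then $A(p)$ contains at most $1+\sum_{i=2}^{j-1}4^{j-i}2^i\le4^j$ peers of $V$. Each has at most two neighbors in $T$, so $|A(p)|\le k+4^j(2L+3)$. Since $2^j\le N^{2/7}$, the excess is $O(N^{-3/7}\log N)$. The table gives $r(q)-r(p)=\Omega(2^{-j})=\Omega(N^{-2/7})$.

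If $p\in K$, then $\beta(p)\le1/d(p_*)+16k/N\le4ka$, which tends to $0$. Meanwhile $|A(p)|/N\to0$ and $r(q)\ge1/100$.

(d) By the last estimate, $ka+c(K^c,K)\le5ka\le1/(100\log(1/a))$. Also $k\le1/a$. ∎

### C.2 Proof of Lemma 4

For nonempty $S\subseteq K$, let $\psi(S)$ be the expected time for a single rumor held by $S$ to cover $K$, when every contact inside $K$ passes it on. Put $\psi(\emptyset)=0$. On nonempty sets, $\psi$ is nonincreasing.

A path in the binary tree has at most $2\log_2k$ links, each crossed in an exponential time of mean at most $8$. So the time $\tau_p$ at which the rumor reaches $p$ satisfies $\mathbb Ee^{\tau_p/16}\le k^2$. By Jensen's inequality, $\psi\le16\log(k\cdot k^2)=48\log k$.

Let $S_b(t)$ be the set of peers of $K$ that hold block $b$, and put $\Phi(t)=\sum_b\psi(S_b(t))$. Mining in $K$ and deliveries from outside contribute at most $48\log k/(96\log k)=1/2$ to the drift of $\Phi$. Contacts inside $K$ never increase $\Phi$.

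Suppose $K$ is inconsistent, and let $b$ be the oldest block with $\emptyset\ne S_b\ne K$. Every contact from $S_b$ to $K\setminus S_b$ sends $b$. By the first-step equation for $\psi$, these contacts contribute exactly $-1$ to the drift.

The jumps of $\Phi$ and their rates are bounded, so its martingale part is $o(t)$. Let $I(t',t)$ be the time spent inconsistent during $[t',t]$. Uniformly in $t'\le t$,
$$\Phi(t)-\Phi(t')\le\tfrac12(t-t')-I(t',t)+o(t).$$

If $K$ is inconsistent at $t$, take $t'$ to be the start of the current inconsistent period. Then $\Phi(t')\le48\log k$, and so $t-t'=o(t)$. This is the first claim.

Taking $t'=0$ gives $I(0,t)\le t/2+o(t)$. Since $K$ mines at rate $ka$ in every state, at least $kat/2-o(t)$ of its blocks are mined from a consistent state by time $t$. Each of these is higher than every block previously held in $K$. This gives the second claim. ∎

### C.3 Proof of Lemma 5

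We use two auxiliary lemmas. The first is a busy-period estimate.

**Lemma 10.** *Let $A$ be a nonempty set of peers, $P$ a set of neighbors of $q$, and $0<v\le1$. Suppose that:*

- *$X^A_p$ has speed at least $v$ for each $p\in P$;*
- *the links from $P$ to $q$ eventually carry only $A$-blocks;*
- *$c(P,\{q\})\ge a|A|v$.*

*Then $X^A_q$ has speed at least $v$.*

*Proof.* Fix $0<v'<v$. Choose $t_0$ after which the second condition holds and $X^A_p(u-)>v'u$ for all $p\in P$. Given $t$, let $t'$ be the supremum of the times $u\in[t_0,t]$ with $X^A_q(u)\ge v'u$, or $t_0$ if there are none. In both cases $X^A_q(t')\ge v't'-o(t)$.

At each contact from $P$ at a time $u\in(t',t]$, the sender holds a block mined before $v'u$ that $q$ lacks. So the contact delivers a new $A$-block, mined between $X^A_q(t')$ and $v't$. Counting these blocks gives
$$a|A|v(t-t')\le a|A|v'(t-t')+o(t).$$
Hence $t-t'=o(t)$ and $X_q^A(t)\ge v't-o(t)$. ∎

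**Lemma 11.** *For $q\in Q$, the front $Y_q$ has speed at least $1/(6\lambda)$.*

*Proof.* Take any sequence $t_n\to\infty$. A peer gains at most one block per contact, so
$$0\le X_{s,q}(t)-X_{s,q}(t')\le\max\{1,\iota(q)/a\}(t-t')+o(t)\qquad(t'\le t).$$
Along a subsequence, all the functions $X_{s,q}(t_nu)/t_n$ therefore converge uniformly on $[0,1]$ to Lipschitz limits $x_{s,q}(u)$. Put $m(u)=\min_{q\in Q}\min_sx_{s,q}(u)$, so that $0\le m(u)\le u$. We must show that $m(1)\ge1/(6\lambda)$. Since $6\lambda\ge1$, it suffices to show that $m'(u)\ge1/(6\lambda)$ for almost every $u$ with $m(u)<u$.

Fix such a $u<1$ at which $m$ and all the $x_{s,q}$ are differentiable, and put $\omega=m'(u)$. For $q\in Q$, let $U_q=\{s:x_{s,q}(u)=m(u)\}$. Then $x'_{s,q}(u)=\omega$ for $s\in U_q$. Say that a neighbor $p$ *leads* $q$ if $x_{s,p}(u)>m(u)$ for some $s\in U_q$.

Suppose $p$ leads $q$ through $s$. Take $\delta$ small and then $n$ large. Throughout $[t_nu,t_n(u+\delta)]$ we have $X_{s,q}<X_{s,p}$, and also $X_{s,q}<X_{s',q}$ for all $s'\notin U_q$. So every contact from $p$ to $q$ in this interval delivers a $U_q$-block. Counting these blocks and letting $\delta\to0$ gives
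$$\sum_{p\text{ leads }q}\frac1{d(p)}\le a\omega|U_q|.\tag{2}$$

Choose $q\in Q$ with $|U_q|$ maximal, and put $U=U_q$, which is nonempty. Let $Q'=\{p\in Q:U_p\ne U\}$. If $p\in Q'$, then $U\not\subseteq U_p$ by maximality, so $p$ leads $q$. Degrees are less than $N$, so (2) gives $|Q'|\le\lambda\omega|U|$.

If $p\in Q\setminus Q'$, then every neighbor $s\in U$ of $p$ leads $p$, because $x_{s,s}(u)=u>m(u)$. Hence $c(U,\{p\})\le a\omega|U|$ by (2). If $p\in Q'$, then $c(U,\{p\})\le\iota(p)\le2$. Using Lemma 3(a) for the first inequality below, we get
$$\tfrac12|U|\le c(U,Q)\le Na\omega|U|+2|Q'|\le3\lambda\omega|U|.$$
So $\omega\ge1/(6\lambda)$. ∎

*Proof of Lemma 5.* Lemma 11 covers $Q$. Work backward through the other parts, applying Lemma 10 to each peer $p$ with $A$ the set of all peers and $v=r(p)/\lambda$. For $p\in V_J$, let $P$ be its neighbors in $Q$. Otherwise, let $P$ be its forward neighbors outside $Q$. The hypotheses hold by Lemma 3(b) and the definition of $r$. ∎

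### C.4 Proof of Lemma 6

We use induction through the parts in forward order, starting with $K$. Fix a low peer $p$. By Lemma 3(c), there is a $\rho<1$ such that
$$\frac{\beta(p)}{1-|A(p)|/N}<\rho<r(q)\quad\text{for every forward neighbor }q.$$
Call a block *foreign* if it is not an $A(p)$-block.

If $p\notin K$, each forward link into $p$ comes from an earlier low peer $p'$ with $A(p')\subseteq A(p)$. By (c) for $p'$, that link carries only finitely many foreign blocks. If $p\in K$, foreign blocks can enter $K$ only over backward links. In both cases $p$ holds at most $\beta(p)t+o(t)$ foreign blocks at time $t$.

On the other hand, $p$ holds every block mined before $Y_p(t)$. Therefore
$$a(N-|A(p)|)\,Y_p(t)\le\beta(p)t+o(t).$$
Together with Lemma 5, this gives
$$\limsup\frac{Y_p(t)}t<\frac\rho\lambda<\liminf\frac{Y_q(t)}t\tag{3}$$
for every forward neighbor $q$.

So at large times $t$, each such $q$ holds the oldest block that $p$ lacks. This is the block that $q$ sends to $p$, and it was mined before $\rho t/\lambda$. That proves (b).

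With finitely many exceptions, foreign blocks reach $p$ in this way. For the core, they enter $K$ in this way, and we use the same $\rho$ for all its peers. Hence for large $t$, every foreign block held by $p$ was mined before $\rho t/\lambda$. That proves (a). By (3), every forward neighbor already holds all such blocks, which proves (c). ∎

### C.5 Proof of Lemma 7

By Lemmas 3(d) and 4, the front $X^K_p$ has speed at least $1$ for $p\in K$.

Let $p$ be the root of $K$ or a peer of $T$. We claim that $1/d(p)\ge a|A(p)|v_*$.

- For the root of $K$, this follows from $ka\le1/8$.
- For $p_*$, it follows from $1/d(p_*)\ge2ka\ge(k+1)a$.
- For the rest of $T$, it follows from $|A(p)|\le k+1+L$, since $(k+1)a\le1/800$ and $Lav_*\le1/800$.

Suppose that $X^{A(p)}_p$ has speed at least $v_*$, and that there is a forward link from $p$ to $q$. By Lemma 6(c) and Lemma 10, the front $X^{A(p)}_q$ has speed at least $v_*$. If $q\in T$, then $A(q)=A(p)\cup\{q\}$, so the same holds for $X^{A(q)}_q$.

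Induction from the root of $K$ now covers $T$. One further step covers $V\cup Q$, by Lemma 3(a). Since $K\subseteq A(p)$, the lemma follows. ∎

### C.6 Proof of Lemma 8

Call a transmission at time $t$ *fresh* if its block was mined after $3t/4$. We first show that, eventually, every fresh transmission is inside $K$ or over a forward link.

Lemma 6(b) excludes backward links into low peers. It remains to exclude a fresh transmission at a large time $t$ from a high peer $p$ to a high peer $q$.

After such a transmission, Lemma 1 shows that $q$ holds all $at/4+o(t)$ blocks that $p$ mined in $[t/2,3t/4]$. By Lemma 6(a), no low peer holds any of them. So $q$ received them from high neighbors during $[t/2,t]$.

Each neighbor $s$ that supplied one of them has $X_{s,q}(t)\ge t/2$, again by Lemma 1. By (1) and $\iota(q)\le2$, there are at most $4/a+o(1)$ such neighbors. Each has degree greater than $10/a^2$, so it contacted $q$ at most $a^2t/20+o(t)$ times during $[t/2,t]$. Together they supplied at most $at/5+o(t)$ blocks. This is a contradiction.

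Now take a path as in the lemma, and fix $\varepsilon>0$. At most $\lambda\varepsilon t+o(t)$ of its blocks were mined before $\varepsilon t$. Divide $[\varepsilon t,t]$ into a fixed number of windows $[t',t'']$ with $t''<4t'/3$.

Suppose two consecutive blocks of the path were mined in one window by different peers. The earlier block travelled from the first miner to the second by fresh transmissions, starting outside $K$. So the second miner lies in a strictly later part than the first.

Each window therefore splits into at most $N$ intervals, in each of which the path has a single miner. It thus contains at most $a(t''-t')+o(t)$ blocks of the path, uniformly over paths. Sum over the windows and let $\varepsilon\to0$. ∎

### C.7 Proof of Theorem 2

Put $g=ka/2$. For large $N$ we have $k\ge1/(1000\,a\log(1/a))$.

We first check that $kv_*\ge4$, which is the same as $a\le gv_*/2$. This is clear if $v_*=1$. Otherwise, note that $a^2\log(1/a)$ is increasing on our range of $a$. For large $N$, its value at the upper endpoint is at most $1/(4\cdot10^6\log N)$. Hence
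$$kv_*\ge\frac1{8\cdot10^5\,a^2\log(1/a)\log N}\ge5.$$

*Step 1: the core builds one chain.* By Lemma 4, each core peer holds at time $t$ a $K$-block of height at least $gt-o(t)$. By Lemmas 6(a) and 2, every block it holds that was mined outside $K$ has height at most $\gamma t/\lambda+o(t)$. We have $\gamma/\lambda<g$, because $\lambda\ge N^{6/7}$ and $\gamma/g\le4000$. So after some time $t_0$, all core tips are $K$-blocks.

From then on, each new $K$-block raises the greatest height of a $K$-block by at most one. That height therefore lies between $gt-o(t)$ and $2gt+o(t)$.

Let $C>t_0$ be a time at which $K$ is consistent, and let $b_C$ be the common tip. We claim that every $K$-block mined after $C$ descends from $b_C$. Its parent is a $K$-block. If the parent was mined after $C$, use induction. Otherwise the parent was held at time $C$. Since $b_C$ is preferred to every other block held at that time, the parent is $b_C$.

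In particular, every $K$-block higher than $b_C$ descends from $b_C$.

*Step 2: every peer follows the core.* By Lemmas 4 and 7, every tip at time $t$ has height at least $gv_*t-o(t)$. Apply Lemma 8 to the portion of a distinguished path above its highest $K$-block, or above genesis if it has none. This portion has at most $at+o(t)\le gv_*t/2+o(t)$ blocks. So every distinguished path at time $t$ contains a $K$-block of height at least $gv_*t/2-o(t)$.

*Step 3: blocks are settled.* Given $t$, use Lemma 4 to choose a time $C=v_*t/5-o(t)$ at which $K$ is consistent. By Step 1, the height of $b_C$ is between $gv_*t/5-o(t)$ and $2gv_*t/5+o(t)$.

For large $t$, Step 2 shows that every distinguished path, at every time from $t$ on, contains a $K$-block higher than $b_C$. By Step 1 it contains $b_C$. So $b_C$ is settled by time $t$, and
$$\theta\ge\frac{gv_*}5\ge\frac{v_*}{10^4\log(1/a)}\ge10^{-7}R(N,a).\qquad∎$$

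## Appendix D: Proofs from Section 5

We use the inequality $\log(1+1/a)\ge1/(1+a)$, which gives $\gamma\le2(1+a)$.

### D.1 Proof of Corollary 1

If $a\le(\log N)^{-1/2}$, then $R(N,a)\le2/\log\log N$. Otherwise $R(N,a)\le(1+1/a)/\log N\le2/\sqrt{\log N}$. So Theorem 1 gives $\theta^*(N)=O(1/\log\log N)$. Theorem 2 with $a=1/\log N$ gives the matching lower bound.

In a stable system, there are arbitrarily large times $t$ at which all fronts equal $t$. Applying (1) to a peer with $\iota\le1$ gives $a\le1/(N-1)$, as in [6]. Theorem 1 then gives $\theta\le\gamma\le2/\log N$.

Conversely, let $H$ be a binary tree of depth at most $\log_2N$, and put $\lambda=1/(96\log N)$. Apply Lemma 4 with $K$ the set of all peers. The system is stable. The common tip at each time of consistency is settled, so $\theta\ge\lambda/2$. ∎

### D.2 Proof of Proposition 2

The confirmed blocks lie on one path. By Lemma 2, those mined by time $2t$ have height at most $2\gamma t+o(t)$. They are therefore settled by a time $u=2\gamma t/\theta+o(t)$.

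Take a peer $q$ with $\iota(q)\le1$. If $s$ mined a confirmed block in $[t,2t]$, then $q$ holds that block at time $u$, so $X_{s,q}(u)\ge t$. If there are $m$ such miners, (1) gives $a(m-1)t\le u+o(t)$. As $m$ is an integer, $m\le1+2\gamma/(a\theta)$ for large $t$.

Finally, $\theta\le\gamma$ gives $1+1/a\le e^{2/\theta}$. Hence $\gamma/a\le2(1+1/a)\le2e^{2/\theta}$. ∎

### D.3 Proof of Proposition 3

A peer's own blocks have increasing heights, so its tip at time $t$ has height at least $at-o(t)$. Fix $0<v<a/\gamma$, and note that $a/\gamma<1$. By Lemma 2, every tip at a large time $t$ was mined after $vt$.

(a) If $a\ge5$, then $a^2/\gamma\ge25/12$, so we may choose $v$ with $av>2$. Let $\iota(q)\le2$. If the tip of $q$ at a large time $t$ were mined by some $s\ne q$, then $X_{s,q}(t)\ge vt$, contradicting (1). So each of these more than $N/2$ peers eventually builds only on its own blocks. This gives more than $N/2$ disjoint infinite paths, which lie in different ends of the tree.

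(b) Call a directed link *active* if, at arbitrarily large times $t$, it carries a block mined after $vt$. At large times, the route of each peer's tip to that peer uses only active links.

Consider a strongly connected component of the graph of active links that no active link enters. Its peers eventually build only on blocks mined in that component. These blocks form an infinite, locally finite forest with finitely many roots. By König's lemma, it contains an infinite path.

Two such components would give two ends. So there is only one, and some peer $s$ reaches every peer along active links.

If the link from $p$ to $q$ is active, Lemma 1 gives $X_{s,q}(t)\ge\min\{X_{s,p}(t),vt\}$ at arbitrarily large times. The ratios converge by hypothesis, so induction along active links gives $\lim X_{s,q}(t)/t\ge v$ for all $q$. Proposition 1 now yields $v\le26/(a\log N)$. Letting $v\uparrow a/\gamma$ gives $a^2\log(1+1/a)\le52/\log N$. ∎
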